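# UPDATING THE GAUSSIAN FACTORIZATION OF A BASIS WITH QUASI-POLYNOMIAL GROWTH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** *We study Gaussian elimination on an $n\times n$ basis that undergoes an arbitrary sequence of column exchanges, or other rank one changes, and stays nonsingular. We give a deterministic procedure that maintains a row order with growth factor $n^{O(\log n)}$. This bound has the form of Wilkinson's bound for complete pivoting, and depends neither on the number of updates nor on the condition of the bases. The order, together with a nested block form of the factors having $n^2$ entries, costs $O(n^2)$ amortized operations per update. Explicit triangular factors cost $O(n^{7/3+\delta})$ amortized operations for any fixed $\delta>0$, or $O(n^{2.13})$ with fast matrix multiplication. For bases in column block angular form, every pivot preserves the structure, and neither the growth bound nor the amortized update cost depends on the number of blocks. All results are for exact arithmetic, and the constants are very large.*

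**KEY WORDS:** Simplex method, LU update, growth factor, block angular form.

## 1. BASIS UPDATES

An active set method for the linear program

$$\min\{cx : Ax=d,\ x\ge 0\}$$

works with a nonsingular $n\times n$ matrix $B$ of columns of $A$, the basis. At each step it solves systems with $B$ and $B^t$ and then exchanges one column. The new basis is

$$B'=B+uv^t. \tag{1.1}$$

We call any change (1.1) between nonsingular matrices an *update*. The optimization method chooses the updates, and the factorization of $B$ has to accept all of them.

Stern and Vavasis [15] examined this requirement for problems in column block angular form (CBAF). They raised three objections to the Gaussian factorization:

- The usual updates replace the lower factor by a product that keeps lengthening.
- The factors are less stable than orthogonal ones.
- The row interchanges needed for stability spoil the block structure, while the schemes that forbid them must refuse some pivots.

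They therefore turned to an orthogonal factorization. We ask whether these defects are inherent in Gaussian elimination. Can row interchanges alone keep a factorization of fixed size, with controlled growth, through any number of updates, at quadratic cost per update? The main difficulty is already present for one dense block, so we treat that case first and return to CBAF in Section 8.

## 2. GROWTH IN THE GAUSSIAN FACTORIZATION

Let $\Pi B=LU$, where $\Pi$ is a permutation matrix, $L$ is unit lower triangular and $U$ is upper triangular. Define

$$\gamma(B,\Pi)=\|L\|_\infty\|L^{-1}\|_\infty .$$

Since $U=L^{-1}\Pi B$,

$$(|L||U|)_{i,j}\le \gamma(B,\Pi)\max_k|B_{k,j}| .$$

So $\gamma$ bounds the relative size of every entry of every reduced matrix. In particular, it bounds the usual growth factor.

For a single matrix, partial pivoting can give growth $2^{n-1}$. Complete pivoting gives at most $n^{O(\log n)}$ [16]. See Shah and Urschel [13] for recent work on these static questions.

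Less is known about a changing matrix. Bennett [3] updates explicit factors in $O(n^2)$ operations, without interchanges. Bartels and Golub [2] use interchanges, but keep the lower factor as a product. Fletcher and Matthews [5] keep both factors explicit in $O(n^2)$ operations, choosing between two adjacent rows at each step. Their method is still in use [6], and related procedures are given in [14]. However, Powell [12] showed that severe growth can occur under both [2] and [5]. Orthogonal updates [7] have no such difficulty. For Gaussian elimination with row interchanges, the only earlier way we know to guarantee subexponential growth is to refactor every basis.

We count exact arithmetic operations and comparisons, and call them FLOPs. We say that the *amortized* cost is $O(f)$ if, for every $t$, any $t$ updates starting from the identity cost $O(tf)$. Any other starting matrix counts as $n$ extra updates. We maintain $\Pi$ with $\gamma(B,\Pi)\le n^{O(\log n)}$ at the following amortized costs:

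| What is maintained | FLOPs per update |
|---|---|
| $\Pi$ and the factors in nested block form (Theorem 6.3) | $O(n^2)$ |
| $\Pi$ and explicit $L$, $U$ (Theorem 7.1) | $O(n^{7/3+\delta})$ |
| The same, with fast matrix multiplication | $O(n^{2.13})$ |

The constants in the second line, including the one in the growth bound, depend on $\delta$.

Two of our tools are standard. One is to bound the multipliers of a block by exchanges that increase its determinant [11], [8]. It is applied to the panels of an $LU$ factorization in [10]. The other is the block $LU$ factorization [4].

The problem is to combine them recursively. Each exchange at a block boundary disturbs the adjacent blocks, and these disturbances multiply from level to level. Our solution is to put the boundaries at the Farey fractions of the matrix order and treat them by increasing denominator. A boundary with denominator $q$ then needs only $O(q)$ exchanges per update, on average. So $r$ blocks can be maintained with $O(\sqrt r)$ exchanges per boundary.

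## 3. TABLEAU OPERATIONS

Let $H$ be a subspace of $\mathbb R^s$. A set $S$ of row indices is *admissible* for $H$ if the restriction $h\mapsto h_S$ is a bijection from $H$ to $\mathbb R^S$. The *tableau* $T$ is the matrix, with columns indexed by $S$, whose columns span $H$ and which satisfies $T_{S,\bullet}=I$. Its other entries are the multipliers of a block elimination with pivot rows $S$.

Define a projector $E$ onto $H$ and a potential $\Phi$ by

$$Ew=Tw_S,\qquad \Phi=\log\det(T^tT).$$

For $H=\{0\}$ we put $E=0$ and $\Phi=0$. Since $T^tT\succeq I$, we always have $\Phi\ge0$. The columns of $E$ indexed by $S$ form $T$.

We use three *tableau operations*. Each costs $O(s^2)$ FLOPs and changes $E$ by one explicit rank one term.

1. *Exchange.* Given $f\notin S$ and $o\in S$ with $T_{f,o}\ne0$, replace $o$ by $f$. The subspace is unchanged, and
$$E'=E+T_{\bullet,o}\,e_f^t(I-E)/T_{f,o}.$$
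2. *Shrink.* Given $g$ with $z=T^tg\ne0$, replace $H$ by $H'=H\cap g^\perp$. Remove from $S$ an index $o$ that maximizes $|z_o|$. Then
$$E'=E-T_{\bullet,o}\,g^tE/z_o .$$
3. *Grow.* Given $w$ with $y=(I-E)w\ne0$, replace $H$ by $H'=H+\operatorname{span}(w)$. Add to $S$ an index $f$ that maximizes $|y_f|$. Then
$$E'=E+y\,e_f^t(I-E)/y_f .$$

In each case $E'$ maps into the new subspace and preserves the entries in the new set. That set has the right cardinality, so it is admissible and $E'$ is its projector.

**Lemma 3.1.** *An exchange changes $\Phi$ by $-2\log|T_{f,o}|$. A shrink or a grow increases $\Phi$ by at most $\log s$.*

*Proof.* Write $\operatorname{vol}T=\det(T^tT)^{1/2}$. In an exchange, $T'=T(T_{S',\bullet})^{-1}$ and $|\det T_{S',\bullet}|=|T_{f,o}|$. This gives the first claim.

In a shrink, the columns of $T'$ are $T_{\bullet,i}-(z_i/z_o)T_{\bullet,o}$ for $i\ne o$. Hence

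$$\operatorname{vol}T=\operatorname{vol}T'\cdot\operatorname{dist}(T_{\bullet,o},H').$$

The distance is the minimum of $\|Tx\|_2$ subject to $z^tx=z_o$. Since $\|Tx\|_2\ge\|x\|_2$, it is at least $|z_o|/\|z\|_2\ge s^{-1/2}$.

In a grow, $y_S=0$, so the rows $S\cup\{f\}$ of $[\,T\ \ y/y_f\,]$ have determinant $\pm1$. Therefore

$$\operatorname{vol}T'=\operatorname{vol}[\,T\ \ y/y_f\,]\le\sqrt s\,\operatorname{vol}T.\qquad\square$$

The bound for a shrink or a grow does not depend on the size of the entries of $T$. This is what allows us to charge exchanges to updates.

## 4. NESTED ROW SETS

Let $H^-\subseteq H\subseteq H^+$ be subspaces of $\mathbb R^s$. Suppose that $S^-\subseteq S^+$ are admissible for $H^-$ and $H^+$, and that the entries of their tableaux $T^-$ and $T^+$ have modulus at most $\Gamma$, where $\Gamma\ge1$. Let $S$ be any admissible set for $H$, with tableau $T$. We want to move $S$ so that it lies between $S^-$ and $S^+$.

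**Lemma 4.1.**

(a) *If $f\in S^-\setminus S$, some $o\in S\setminus S^-$ has $|T_{f,o}|\ge1/(s\Gamma)$.*

(b) *If $o\in S\setminus S^+$, some $f\in S^+\setminus S$ has $|T_{f,o}|\ge1/(s\Gamma)$.*

*Proof.* Column $f$ of $T^-$ lies in $H$ and vanishes on $S^-\setminus\{f\}$. Expanding it in the columns of $T$ and reading entry $f$ gives

$$1=\sum_{o\in S\setminus S^-}T_{f,o}T^-_{o,f}.$$

Likewise, column $o$ of $T$ lies in $H^+$ and vanishes on $S\setminus\{o\}$, so

$$1=\sum_{f\in S^+\setminus S}T^+_{o,f}T_{f,o}.$$

Each sum has at most $s$ terms. $\square$

Given a threshold $\tau>1$, the procedure *align*() has the following steps:

1. While there is $f\in S^-\setminus S$, exchange it with the $o\in S\setminus S^-$ that maximizes $|T_{f,o}|$.
2. While there is $o\in S\setminus S^+$, exchange it with the $f\in S^+\setminus S$ that maximizes $|T_{f,o}|$.
3. While there are $f\in S^+\setminus S$ and $o\in S\setminus S^-$ with $|T_{f,o}|>\tau$, exchange them.

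We call the exchanges of Steps 1 and 2 *forced*, and those of Step 3 *repairs*. By Lemmas 3.1 and 4.1:

- A forced exchange increases $\Phi$ by at most $2\log(s\Gamma)$.
- A repair decreases $\Phi$ by more than $2\log\tau$.

So the procedure terminates, and at the end $S^-\subseteq S\subseteq S^+$.

**Lemma 4.2.** *After align(), every entry of $T$ has modulus at most $(s\Gamma)^2\tau$.*

*Proof.* First take $f\in S^+$. If $o\in S\setminus S^-$, then $|T_{f,o}|\le\tau$. If $o\in S^-$, then

$$T_{\bullet,o}=T^-_{\bullet,o}-\sum_{i\in S\setminus S^-}T^-_{i,o}T_{\bullet,i},$$

and so $|T_{f,o}|\le\Gamma+(s-1)\Gamma\tau\le s\Gamma\tau$. For the other rows, use $T=T^+T_{S^+,\bullet}$. $\square$

Now suppose that $S_0^-\subseteq S_0\subseteq S_0^+$ are earlier values of the three sets, with the same cardinalities as the present ones. Put

$$\rho^-=|S^-\setminus S_0^-|,\qquad \rho^+=|S^+\setminus S_0^+|=|S_0^+\setminus S^+| .$$

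**Lemma 4.3.** *Assume that $|S\setminus S_0|\le p$ when align() starts. Then there are at most $2p+\rho^-+\rho^+$ forced exchanges. If there are $R$ repairs, then at the end*

$$|S\setminus S_0|\le p+\rho^-+\rho^++R .$$

*Proof.* At the start, $|S^-\setminus S|\le p+\rho^-$ and $|S\setminus S^+|\le p+\rho^+$. Step 1 adds only indices of $S^+$, so it does not increase the second quantity. This proves the first claim.

An exchange increases $|S\setminus S_0|$, by one, only if $f\notin S_0$ and $o\in S_0$. In Step 1 this requires $f\in S^-\setminus S_0^-$, and each such $f$ is treated at most once. In Step 2 it requires $o\in S_0^+\setminus S^+$, and each such $o$ is treated at most once. $\square$

It is essential that $\rho^-$ and $\rho^+$ appear here with coefficient one.

## 5. THE NESTED FACTORIZATION

Fix $\alpha\in(3/2,2)$ and an integer $Q\ge4$ such that

$$\frac{320\,Q^{3-2\alpha}}{2-\alpha}\le\frac12 . \tag{5.1}$$

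From now on, implied constants may depend on $\alpha$ and $Q$.

Let $0=x_0<x_1<\dots<x_r=1$ be the reduced fractions in $[0,1]$ with denominator at most $Q$. We call them *boundaries*. We use two classical facts about Farey series [9, Chapter III]:

- Consecutive boundaries with denominators $q$ and $q'$ are at distance $1/(qq')$, and $q+q'>Q$.
- Insert the boundaries in order of increasing denominator. When a boundary with denominator $q\ge2$ is inserted, the denominators of its two neighbors add up to $q$. We call these two neighbors its *supports*.

The factorization is a tree. Each vertex holds a nonsingular matrix $M$, of order $s$ say, and the root holds $B$. If $s<Q^2$, the vertex is a leaf and $M$ is factored with partial pivoting.

Otherwise, put $m_j=\lfloor sx_j\rfloor$, and let $H_j$ be the span of the first $m_j$ columns of $M$. The vertex stores admissible sets

$$\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_r=\{1,\dots,s\}$$

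for these subspaces, with their tableaux $T^j$ and projectors $E_j$. Put $\lambda_q=(2Q+3)^{q-1}$. We require that

$$s\max_{f,o}|T^j_{f,o}|\le s^{\lambda_q}\quad\text{when $x_j$ has denominator $q$.} \tag{5.2}$$

For $q=1$ this is automatic, because $E_0=0$ and $E_r=I$.

Let $s_j=m_j-m_{j-1}$. If $q$ and $q'$ are the denominators of $x_{j-1}$ and $x_j$, then $Q\le qq'\le s$. Hence

$$1\le s_j\le \frac{2s}{qq'}\le\frac s2 . \tag{5.3}$$

The rows in $S_j\setminus S_{j-1}$ are assigned to $s_j$ numbered *slots*. Let $J_j$ be the $s_j\times s$ matrix that selects these rows in slot order, and define

$$\mathcal L_j=E_jJ_j^t,\qquad \mathcal L=[\mathcal L_1\ \cdots\ \mathcal L_r],\qquad \mathcal U_j=J_j(I-E_{j-1})M .$$

We have $E_jE_{j-1}=E_{j-1}$, and the range of $I-E_{j-1}$ vanishes on $S_{j-1}$. Therefore

$$\mathcal L_jJ_j(I-E_{j-1})=E_j(I-E_{j-1})=E_j-E_{j-1}.$$

Summing over $j$ shows that the block rows of $\mathcal L^{-1}$ are $J_j(I-E_{j-1})$. So

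$$M=\mathcal L\,\mathcal U,$$

where $\mathcal U$ has block rows $\mathcal U_j$.

When its rows are listed by blocks and slots, $\mathcal L$ is block lower triangular with identity diagonal blocks. The matrix $\mathcal U$ is block upper triangular. Its diagonal blocks $M_1,\dots,M_r$ are nonsingular, and they are the matrices held by the $r$ children of the vertex.

The *nested block form* of the factors consists of the off-diagonal triangular block parts of $\mathcal L$ and $\mathcal U$ at all internal vertices, together with the factors at the leaves. For the subtree of $M$ these are $s^2$ numbers. A system with $M$ or $M^t$ is solved by block substitution, with one recursive call for each child. This uses each of the $s^2$ numbers once. The auxiliary data take $O(s^2)$ space at each vertex, and hence $O(n^2)$ in all, by (5.3).

The tree also defines an ordinary Gaussian factorization. At a leaf, let $F$ be the lower factor with its rows in their original order. At an internal vertex, put

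$$F=\mathcal L\operatorname{diag}(F_1,\dots,F_r), \tag{5.4}$$

where $F_j$ belongs to child $j$. By induction, $F$ is a row permutation of a unit lower triangular matrix, and $F^{-1}M$ is upper triangular. At the root we obtain

$$F=\Pi^tL,\qquad \Pi B=LU .$$

The permutation $\Pi$ is read from the slots and the leaf orders in $O(n\log n)$ steps.

**Lemma 5.1.** *If (5.2) holds at every internal vertex, then $\gamma(B,\Pi)\le n^{O(\log n)}$.*

*Proof.* By (5.2) and the formula for $\mathcal L^{-1}$, both $\|\mathcal L\|_\infty$ and $\|\mathcal L^{-1}\|_\infty$ are at most $s^{\lambda_Q}$. At a leaf, $\|F^{\pm1}\|_\infty\le2^{Q^2}$. By (5.3), a path from the root has at most $\log_2n$ internal vertices. So (5.4) gives

$$\|L^{\pm1}\|_\infty\le2^{Q^2}n^{\lambda_Q\log_2n}.\qquad\square$$

## 6. NESTED UPDATE PROCEDURE

Initially every vertex holds an identity matrix, $S_j=\{1,\dots,m_j\}$, and all potentials are zero.

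The nested update procedure, *nup*(), is called at a vertex with a list of $p$ rank one terms such that

$$M'=M+\sum_{l=1}^p u_lv_l^t$$

is nonsingular. The partial sums may be singular. The root is called with $p=1$, and a call with $p=0$ is omitted. A leaf forms $M'$ and factors it, in $O(p)$ FLOPs. At an internal vertex the steps are as follows, with primes marking new values.

1. Use the old factorization to compute $g_l=M^{-t}v_l$ for $l=1,\dots,p$. Form $M'$.

   Cost: $O(ps^2)$.

2. Treat the boundaries $x_j$, $0<j<r$, in order of increasing denominator $q$. Let $\bar v_l$ be $v_l$ with its entries after position $m_j$ set to zero.

   (a) For each $l$, shrink by $g_l$, unless $g_l$ is orthogonal to the current subspace.

   (b) For each $l$, grow by $M'\bar v_l$, unless this vector is in the current subspace.

   (c) Call *align*(). Take $(H^-,S^-)$ and $(H^+,S^+)$ from the two supports of $x_j$, which are already up to date, and use the threshold $\tau=s^{2Q\lambda_{q-1}}$.

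   Let $o_j$ be the number of tableau operations made at $x_j$, and let $\rho_j=|S_j'\setminus S_j|$. Both are zero for $j=0$ and $j=r$.

   Cost: $O\big(s^2\sum_j(p+o_j)\big)$.

3. In each block, leave the surviving rows in their slots and put the new rows in the vacated slots. A row that leaves block $j$ either enters $S_{j-1}$ or leaves $S_j$. So $J_j'-J_j$ has at most $\rho_{j-1}+\rho_j$ nonzero rows. Compute, as lists of rank one terms,
$$\mathcal L_j'-\mathcal L_j=(E_j'-E_j)J_j'^{\,t}+E_j(J_j'-J_j)^t, \tag{6.1}$$
$$\begin{aligned}\mathcal U_j'-\mathcal U_j={}&(J_j'-J_j)(I-E_{j-1}')M'\\&+J_j(E_{j-1}-E_{j-1}')M'+J_j(I-E_{j-1})(M'-M),\end{aligned} \tag{6.2}$$
   and update $\mathcal L$ and $\mathcal U$. The list (6.1) has at most $o_j+\rho_{j-1}+\rho_j$ terms. The list (6.2) has at most $\rho_{j-1}+\rho_j+o_{j-1}+p$ terms.

   Cost: $O(s^2)$ for each term.

4. For each $j$, restrict the terms of (6.2) to the columns of block $j$, and call *nup*() at child $j$ with this list.

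**Lemma 6.1.** *Procedure nup() produces a nested factorization of $M'$ that satisfies (5.2).*

*Proof.* Fix $j$. Let $X$ be the space of vectors supported on the first $m_j$ positions, and let

$$N=\{x\in X: v_l^tx=0\text{ for all }l\}.$$

Since $g_l^tMx=v_l^tx$, Step 2(a) replaces $H_j=MX$ by $MN=M'N$. Since $X=N+\operatorname{span}(\bar v_1,\dots,\bar v_p)$, Step 2(b) then produces $M'X=H_j'$.

Each call of *align*() places the new set between those of its supports. So the sets treated so far always form a chain. The supports have denominators below $q$, so by induction Section 4 applies with

$$s\Gamma=s^{\lambda_{q-1}} .$$

By Lemma 4.2, the left side of (5.2) is at most

$$s^{1+2\lambda_{q-1}+2Q\lambda_{q-1}}\le s^{\lambda_q}.$$

The new diagonal blocks are nonsingular because $M'=\mathcal L'\mathcal U'$. So the recursive calls are valid. $\square$

Now fix a sequence of $t$ updates. The *load* $W$ of a vertex is the sum of $p$ over all the calls that it receives. The root has load $t$.

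**Lemma 6.2.** *At an internal vertex with load $W$, each boundary undergoes at most $4QW$ tableau operations. For each $j$, the lists (6.1) have at most $10QW$ terms in total, and so do the lists (6.2). Moreover,*

$$\sum_{\text{vertices}}W s^{\alpha}\le2tn^{\alpha}. \tag{6.3}$$

*Proof.* Let $\mu_j$ be $W$ plus the sum of $\rho_j$ over all calls. We first prove that, if $x_j$ has denominator $q$,

$$\mu_j\le(1+1/Q)^{q-1}qW\le3qW. \tag{6.4}$$

For $q=1$ we have $\mu_j=W$. Let $q\ge2$, let $x_a$ and $x_b$ be the supports of $x_j$, and put

$$\Sigma=\mu_a+\mu_b\ge2W,\qquad \lambda=\lambda_{q-1}\ge1 .$$

Over all calls, there are at most $2W$ shrinks and grows at $x_j$. In each call at most $p$ new indices have entered the set when *align*() starts. So Lemma 4.3 applies, and there are at most $\Sigma$ forced exchanges in total. Together these operations increase the potential by at most

$$2W\log s+2\lambda\Sigma\log s\le4\lambda\Sigma\log s .$$

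Each repair decreases it by more than $4Q\lambda\log s$. The potential starts at zero and is never negative. So the total number $R$ of repairs is at most $\Sigma/Q$.

Summing the second bound of Lemma 4.3 over all calls gives

$$\mu_j-W\le W+(\mu_a-W)+(\mu_b-W)+R,$$

that is,

$$\mu_j\le\Sigma+R\le(1+1/Q)\Sigma .$$

The denominators of the supports are at most $q-1$ and add up to $q$. By induction, $\Sigma\le(1+1/Q)^{q-2}qW$. This proves (6.4), and also $\Sigma+R\le3qW$.

The number of tableau operations at $x_j$ is therefore at most $2W+\Sigma+R\le4QW$. The total length of either family of lists is at most

$$(\mu_{j-1}-W)+(\mu_j-W)+4QW+W\le10QW .$$

In particular, child $j$ has load $W_j\le10QW$.

It remains to sum over the children. In each pair of consecutive boundaries, the larger denominator exceeds $Q/2$. At most $2q$ pairs have smaller denominator $q$. So (5.3) gives

$$\sum_j\Big(\frac{s_j}{s}\Big)^{\alpha}\le2^\alpha\sum_{q=1}^Q2q\Big(\frac{qQ}{2}\Big)^{-\alpha}\le32\,Q^{-\alpha}\sum_{q=1}^Qq^{1-\alpha}\le\frac{32\,Q^{2-2\alpha}}{2-\alpha}.$$

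By (5.1),

$$\sum_jW_js_j^\alpha\le\tfrac12Ws^\alpha .$$

Summing over the levels of the tree proves (6.3). $\square$

We summarize the properties of *nup*() in our main theorem.

**Theorem 6.3.** *There is a deterministic procedure that, in exact arithmetic, accepts any sequence of rank one changes between nonsingular real $n\times n$ matrices, $n\ge2$. After each change it provides, for the current matrix $B$:*

(a) *a permutation $\Pi$ such that $\Pi B$ has an LU factorization with $\gamma(B,\Pi)\le n^{c\log n}$, where $c$ is an absolute constant;*

(b) *the nested block form of these factors, which has $n^2$ entries and solves a system with $B$ or $B^t$ in $O(n^2)$ FLOPs.*

*The procedure uses $O(n^2)$ space. The first $t$ changes cost $O(tn^2)$ FLOPs if the starting matrix is the identity, and $O(n^3+tn^2)$ otherwise.*

*Proof.* Take $\alpha=7/4$. Parts (a) and (b), and the space bound, follow from Section 5 and Lemma 6.1. Only one point about space needs care, since a single call may produce long lists.

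Whenever a list representing a matrix with at most $s$ columns exceeds $s$ terms, replace it by the list of columns of that matrix, and add any further terms directly to those columns. This costs $O(s^2)$ per term and only shortens the lists, so Lemma 6.2 still holds. The lists then occupy $O(s^2)$ space at each vertex.

By Lemma 6.2, the total work at a vertex is $O(Ws^2)$. By (6.3),

$$\sum Ws^2\le n^{2-\alpha}\sum Ws^\alpha\le2tn^2 .$$

An arbitrary starting matrix $B_0$ is reached from the identity by one call, whose $n$ terms are the columns of $B_0-I$. This adds $n$ to the load of the root. $\square$

The changes may be chosen with full knowledge of the current factorization. No record of past updates is kept in the factors.

## 7. EXPLICIT TRIANGULAR FACTORS

The nested block form is sufficient for an active set method. We now show how to keep the entries of $L$ and $U$ as well, which is the format of [5].

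At the root, $B=FU$ with $F=\Pi^tL$. Put $G=F^{-1}F'$. After the update (1.1),

$$F'=FG,\qquad U'=G^{-1}U+(F'^{-1}u)v^t. \tag{7.1}$$

So we need to apply $G$ and $G^{-1}$ cheaply to $n$ vectors.

Define $G$ in the same way at every vertex. At a vertex that received no call, $G=I$. At an internal vertex that received a call, (6.1) gives

$$\mathcal L'-\mathcal L=YZ^t,$$

where $Y$ and $Z$ have $k$ columns, say. By Lemma 6.2, the sum of $k$ over all updates is $O(W)$. From (5.4),

$$G=\operatorname{diag}(G_j)+(F^{-1}Y)\big(Z^t\operatorname{diag}(F_j')\big), \tag{7.2}$$

$$G^{-1}=\operatorname{diag}(G_j^{-1})-(F'^{-1}Y)\big(Z^t\operatorname{diag}(F_j)\big). \tag{7.3}$$

Also by (5.4), the nested form applies $F$, $F^{-1}$ or their transposes to a vector in $O(s^2)$ FLOPs.

Let $\sigma=\max\{Q^2,\lceil n^{1-1/\alpha}\rceil\}$. Call a vertex *large* if $s>\sigma$. Call it *terminal* if it is not large but all its proper ancestors are. The orders of the terminal vertices add up to $n$. The explicit update procedure, *xup*(), has the following steps:

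1. Save a copy of the nested factorization, and run *nup*().

2. At each large vertex that received a call, compute the factors in parentheses in (7.2) and (7.3).

   Cost: $O(ks^2)$ at that vertex.

3. At each terminal vertex, form $G$ and $G^{-1}$ as dense matrices.

   Cost: $O(n\sigma^2)=O(n^2)$ in all.

4. Expand (7.2) and (7.3) down to the terminal vertices. At the root, $G$ and $G^{-1}$ become sums of dense diagonal blocks and low rank terms, each supported on the indices of one vertex. Evaluate (7.1) term by term.

**Theorem 7.1.** *Fix $\delta>0$, and suppose that matrices of order $m$ can be multiplied in $O(m^\omega)$ FLOPs, where $2<\omega\le3$. In the setting of Theorem 6.3, explicit factors $\Pi B=LU$ with $\gamma(B,\Pi)\le n^{c(\delta)\log n}$ can be maintained at an amortized cost of*

$$O\big(n^{2+(\omega-2)/3+\delta}\big)$$

*FLOPs per update.*

*Proof.* Steps 1–3 have amortized cost $O(n^2)$, as in Theorem 6.3.

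In Step 4, a terminal vertex costs $O(ns^{\omega-1})$. So all terminal vertices together cost $O(n^2\sigma^{\omega-2})$.

A large vertex needs a bounded number of matrix products with dimensions $n$, $s$ and $k$. Cutting the matrices into blocks of order $\sigma$, these cost

$$O\big(ns\,\sigma^{\omega-2}(1+k/\sigma)\big).$$

The orders of all vertices add up to $O(n\log n)$. Moreover, (6.3) and $\sigma^\alpha\ge n^{\alpha-1}$ give

$$\sum_{\text{large}}\frac{Ws}{\sigma}\le\sum_{\text{large}}W\Big(\frac s\sigma\Big)^\alpha\le2t\Big(\frac n\sigma\Big)^\alpha\le2tn .$$

So $t$ executions of Step 4 cost $O(tn^2\sigma^{\omega-2}\log n)$. Finally, choose $\alpha$ so close to $3/2$ that $1-1/\alpha<1/3+\delta$. $\square$

Ordinary multiplication gives $O(n^{7/3+\delta})$. Taking $\omega=2.372$ [1] gives $O(n^{2.13})$. For small $\delta$, even the first bound is below the best known cost of one fresh factorization by fast multiplication.

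## 8. THE COLUMN BLOCK ANGULAR FORM

We use the notation and the parallel model of [15]. A basis in CBAF is

$$B=\begin{bmatrix}B^1&&&C^1\\&\ddots&&\vdots\\&&B^b&C^b\end{bmatrix},$$

where $B^k$ is $m(k)\times n(k)$ and $C^k$ is $m(k)\times n(b+1)$. Since $B$ is nonsingular, each $B^k$ has full column rank, and

$$\sum_{k=1}^b\big(m(k)-n(k)\big)=n(b+1). \tag{8.1}$$

Let $D\ge2$ bound all the $m(k)$ and $n(b+1)$ throughout the computation. Node $k$ holds block row $k$ of $A$, and node 0 coordinates the work. A *pivot* removes any basic column and inserts any other column of $A$, subject only to nonsingularity.

Node $k$ keeps an admissible set $S^k$ for the range of $B^k$, with projector $E^k$ and with tableau entries at most $D$ in modulus. The rows in $S^k$ are the *upper* rows of the block, and the others are its *lower* rows. Let $V^k$ consist of the upper rows of $B^k$. Let $Z$ be the square matrix formed by stacking the lower rows of all the matrices $(I-E^k)C^k$.

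Eliminating with the upper rows leaves a block upper triangular matrix in CBAF, with nonsingular diagonal blocks $V^1,\dots,V^b,Z$. Node $k$ applies Theorem 6.3 to $V^k$, and node 0 applies it to $Z$.

The orders of these matrices vary, so we store each one in a $D\times D$ array. Rows and columns keep their positions while they are in use. The unused rows are paired with the unused columns by unit entries. Inserting or deleting a row and a column then changes only $O(1)$ rows and columns of the array. The array is a permuted direct sum of the matrix and an identity. So a Gaussian factorization of the array restricts to one of the matrix, with no larger norms of $L$ and $L^{-1}$.

The block Gaussian update, *bgu*(), has the following steps:

1. If a column leaves $B^k$, node $k$ shrinks the range of $B^k$ to the span of the remaining columns. The vector $z$ for this shrink is the corresponding row of $(V^k)^{-1}$, which is found by one solve.

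2. If a column enters $B^k$, node $k$ grows the range by that column.

3. At the one or two nodes concerned, if any, exchange on tableau entries of modulus greater than $D$ until none remains.

4. If an angular column $a$ enters, each node that has lower rows sends the lower entries of $(I-E^k)a^k$ to node 0. If an angular column leaves, node 0 marks that column of $Z$ for deletion.

5. Collect the resulting changes of $V^k$ and $Z$ as rank one terms, and call *nup*() once for each array that has changed.

**Theorem 8.1.** *In exact arithmetic, bgu() accepts every sequence of pivots. It maintains, in nested block form, a Gaussian factorization of $B$ whose upper factor is in CBAF and whose lower factor satisfies*

$$\|L\|_\infty\|L^{-1}\|_\infty\le D^{O(\log D)} .$$

*Including the initial factorization, $t$ pivots need $O(bD^3+tD^2)$ FLOPs, summed over all nodes. They need the internode communication of $O(bD^2+tD)$ numbers. A system with $B$ or $B^t$ is solved in $O(bD^2)$ FLOPs.*

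*Proof.* The elimination with the upper rows acts separately on each block row. Its matrix and the inverse of that matrix have $\infty$-norm at most $1+(D-1)D\le D^2$. The remaining part of $L$ is block diagonal, so Theorem 6.3 gives the growth bound. Systems are solved by block substitution.

Each pivot makes at most one shrink and one grow. By Lemma 3.1, these add at most $2\log D$ to the sum of the $b$ potentials. Each exchange in Step 3 removes more than $2\log D$. The initial tableaux are built from the zero subspaces with at most $bD$ grows, followed by Step 3. So there are $O(bD+t)$ tableau operations in all.

Each tableau operation changes $S^k$ in at most two indices and changes $E^k$ by one rank one term. It therefore contributes $O(1)$ terms to the arrays for $V^k$ and $Z$. These terms take $O(D^2)$ FLOPs to compute. They take $O(D)$ numbers to communicate, including the list of basic angular columns that node $k$ needs.

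In Step 4, (8.1) shows that there are at most $D$ lower rows in all. So this step also takes $O(D^2)$ FLOPs and $O(D)$ numbers.

The initial arrays contribute $(b+1)D$ further terms. The total load at the roots of the $b+1$ trees is therefore $O(bD+t)$. By the proof of Theorem 6.3, each unit of this load costs $O(D^2)$ FLOPs. $\square$

We can now compare *bgu*() with the orthogonal update of [15]:

- Both accept every pivot, preserve the block structure, and keep factors of bounded size. So upper and lower rows can be interchanged indefinitely without degrading the structure.
- When an angular column enters, the procedure of [15] involves all $b$ nodes and communicates $O(bD)$ numbers. Ours involves at most $D+O(1)$ nodes and communicates $O(D)$ numbers, amortized. As usual in block elimination, the saving comes from leaving the upper rows of the angular blocks untransformed.
- The orthogonal update has no growth, has small constants, and meets its cost bound at every pivot. It remains the better choice in practice.

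## 9. LIMITATIONS

Our theorems bound the growth factor of the maintained row order. They do not analyze the rounding errors made by the update formulas. The cost bounds are amortized, and a single update may cause many repairs. The constant in the exponent of $n^{O(\log n)}$ is very large, so the results are asymptotic.

Two questions remain. We do not know whether the explicit factors can be maintained in $O(n^2)$ FLOPs with the same growth bound, as the nested block form can. We also do not know whether polynomial growth can be maintained at that cost.
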